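# A Short Proof and a Correction of the Limit Theorem for Regression Discontinuity under Self-selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are distributed differently on the two sides of a regression discontinuity cutoff, Peng and Ning (2019) estimate a weighted average treatment effect by local linear regression with estimated density-ratio weights. Their main theorem asserts a convergence rate and a normal limit. We show that it is false as printed: two bias terms are missing and the variance constant is wrong. We prove the corrected theorem for the same estimator by a short argument. The regression is first reduced to a ratio of two integrals, and the weights are expanded only afterwards. This removes the U-statistic projections and uniform convergence rates of the original proof. The same argument shows that changing one bandwidth in the weights restores the printed rate and, with a suitable bandwidth constant, the printed limit law.

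**Keywords:** regression discontinuity, inverse weighting, local linear regression, leave-one-out stability

## 1 Introduction

A regression discontinuity (RD) design measures the effect of a policy by comparing units on either side of an eligibility cutoff (Hahn, Todd and van der Klaauw, 2001). If units sort themselves around the cutoff, the comparison also picks up differences in their covariates. Peng and Ning (2019), henceforth PN, remove these differences by reweighting both sides to a common covariate distribution. Their main result, Theorem 1, states that the resulting weighted local linear (WLL) estimator has error $O_p(h^2+(nh^2)^{-1/2})$ at bandwidth $h$, and a centered normal limit under undersmoothing.

That statement cannot be proved as printed, because both conclusions have counterexamples. In this paper we prove the following in its place.

- For the estimator of PN, the printed rate and a normal limit hold after subtracting a nonrandom bias. We find the leading terms of the bias and the correct variance (Theorem 1).
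- If the numerator and denominator of the weights use the same bandwidth in the covariate, no bias needs to be subtracted. With a suitable bandwidth constant, both printed conclusions then hold exactly as stated (Corollary 1).

The simplification comes from the order of the steps. PN expand the weights inside the sample sums. This produces a three-part U-statistic, whose analysis takes six lemmas, a projection theorem and uniform rates for density estimators. We instead hold the weights fixed and replace the sample sums by integrals. A crude bound suffices here, because the regression window has width $h$ while the denominator of the weights is estimated on a much thinner strip, of width about $h^2$. The estimator then reduces to one weighted average over the covariate. Expanding the weights inside this average gives a sum of independent variables directly.

Several ingredients come from earlier work. The estimator, the linearization of the inverse density and the variance functional $\omega_t$ below are due to PN. Frölich and Huber (2019) give a regression-based adjustment for discontinuous covariates. Weighting a smoother by a ratio of density estimates is related to marginal integration (Linton and Nielsen, 1995; Kim, Linton and Hengartner, 1999). The covariance identity in our Lemma 2 is the "double centering" of Chen, Syrgkanis and Austern (2022), who trace it to work on cross-validation; we prove the version we need. Bias caused by the variance of a first-step kernel estimator is studied by Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018). We know of no other proof or correction of the theorem. Our comments concern the 2019 arXiv version of PN, which we have not compared with the 2021 conference version.

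Sections 2 and 3 describe the estimand and the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The appendix contains the proofs.

## 2 Sharp RD Design

The data $O_i=(Y_i,X_i,Z_i)$, $i=1,\dots,n$, are i.i.d. They consist of an outcome, a running variable and a covariate, which is scalar as in the theorem of PN. Treatment is $T_i=\mathbf 1(X_i>c)$. Both the outcome and the covariate have potential versions, with $Y_i=Y_i(T_i)$ and $Z_i=Z_i(T_i)$.

Let $f_Z$ be the density of $Z$ and $\mathcal Z$ its support. For $t\in\{0,1\}$, let $f_t(x,z)$ be the density of $(X,Z(t))$, and put
$$
m_t(x,z)=\mathbb E\{Y(t)\mid X=x,\,Z(t)=z\},\qquad \alpha_t=\int_{\mathcal Z}m_t(c,z)f_Z(z)\,dz .
$$
The weighted average treatment effect of interest is $\alpha_1-\alpha_0$.

## 3 Nonparametric Estimation

For a kernel $K$, write $K_s(u)=K(u/s)/s$. Let $I_1=\{i:X_i>c\}$ and $I_0=\{i:X_i<c\}$. The densities are estimated by
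$$
\hat f_Z(z)=\frac1n\sum_{j=1}^nK_{h_2}(z-Z_j),\qquad
\hat f_t(z)=\frac2n\sum_{j\in I_t}K_{h_1}(X_j-c)\,K_b(z-Z_j).
$$
The WLL estimator $\hat\alpha_t$ is the value of $\alpha$ that solves
$$
\min_{\alpha,\beta}\ \sum_{i\in I_t}\frac{\hat f_Z(Z_i)}{\hat f_t(Z_i)}\,K_h(X_i-c)\,\{Y_i-\alpha-\beta(X_i-c)\}^2 . \tag{3.1}
$$

We treat two choices of $b$ together. **The choice $b=h_1$ is exactly the estimator of PN.** With $b=h_2$, the reciprocal of the weight is a one-sided version of the usual kernel estimator of the conditional density of $X$ given $Z$ (Rosenblatt, 1969).

## 4 Theoretical Results

Fix $\delta>0$, and let $\mathcal X_1=[c,c+\delta)$ and $\mathcal X_0=(c-\delta,c]$.

**Assumption 1 (Smoothness).** The set $\mathcal Z$ is a finite union of disjoint nondegenerate compact intervals, whose endpoints form $\partial\mathcal Z$. The functions $f_t$ and $m_t$ are twice continuously differentiable on $\mathcal X_t\times\mathcal Z$, and so is $f_Z$ on $\mathcal Z$.

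PN require three derivatives of $f_t$ and $m_t$. They do not list the smoothness of $f_Z$ separately, but they assert and use it in the proof of their kernel lemma. The condition on $\mathcal Z$ is our reading of their bounded support, on which derivatives are taken.

**Assumption 2.**

1. $K$ is a bounded, symmetric probability density with compact support.
2. $f_t$ is bounded away from zero on $\mathcal X_t\times\mathcal Z$.
3. $\operatorname{Var}\{Y(t)\mid X=x,Z(t)=z\}$ is bounded on $\mathcal X_t\times\mathcal Z$.

These conditions follow from those of PN, who take the conditional variance to be constant.

**Assumption 3 (Bandwidths).** We have $h\to0$, $h\asymp\sqrt{h_1}\asymp h_2$ and $nh_1b/\log n\to\infty$.

The statement in PN omits the last condition. Their proof needs it, since it expands $1/\hat f_t$ in an error of order $r=\{\log n/(nh_1^2)\}^{1/2}+h_1$. Some such condition is unavoidable. When $b=h_1$, the function $\hat f_t$ vanishes outside a set of length $O_p(nh_1^2)$, so the weights are undefined on nearly all of $\mathcal Z$ if $nh_1^2\to0$.

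Following PN, put $\kappa_q=\int_0^\infty u^qK(u)\,du$, $\kappa_{2q}=\int_0^\infty u^qK(u)^2\,du$ and $d_t(z)=m_t(c,z)-\alpha_t$. Define
$$
\omega_t=\int_{\mathcal Z}\frac{f_Z(z)^2d_t(z)^2}{f_t(c,z)}\,dz,\qquad
C_v=\frac{\kappa_2^2\kappa_{20}+\kappa_1^2\kappa_{22}-2\kappa_1\kappa_2\kappa_{21}}{(\kappa_2/2-\kappa_1^2)^2}.
$$
For $b=h_1$, Theorem 1 of PN claims that
$$
\hat\alpha_t-\alpha_t=O_p\big(h^2+(nh^2)^{-1/2}\big), \tag{4.1}
$$
$$
\sqrt{nh^2}\,(\hat\alpha_t-\alpha_t)\to_d\mathcal N(0,C_v\omega_t)\quad\text{if } h^3n^{1/2}\to0. \tag{4.2}
$$
The correct statement involves two more constants:
$$
\lambda_t=\sum_{z\in\partial\mathcal Z}f_Z(z)d_t(z),\qquad
\gamma_t=\int_{\mathcal Z}\frac{f_Z(z)d_t(z)}{f_t(c,z)}\,dz .
$$

**Theorem 1.** *Let $b=h_1$ or $b=h_2$, and let Assumptions 1–3 hold. Then $\hat\alpha_t$ is well defined with probability tending to one. There is a nonrandom sequence*
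$$
B_{t,n}=-\kappa_1\lambda_t\,(h_2-b)+\frac{8\kappa_{20}^2\gamma_t+o(1)}{nh_1b}+O(h^2) \tag{4.3}
$$
*such that*
$$
\hat\alpha_t-\alpha_t-B_{t,n}=O_p\big(h^2+(nh^2)^{-1/2}\big). \tag{4.4}
$$
*If also $h^3n^{1/2}\to0$, then*
$$
\sqrt{nh_1}\,(\hat\alpha_t-\alpha_t-B_{t,n})\to_d\mathcal N(0,4\kappa_{20}\,\omega_t). \tag{4.5}
$$

The first term of (4.3) appears because $\hat f_Z$ and $\hat f_t$ lose different amounts of mass at the edge of $\mathcal Z$. The second comes from inverting a noisy density estimate.

For the estimator of PN, the general rate is therefore $O_p(h+(nh^4)^{-1})$, and Section 5 shows that both terms are needed. The printed rate (4.1) does hold if $\lambda_t=0$ and $nh^6$ is bounded away from zero. Taking $b=h_2$ removes the first bias term and reduces the second, which gives the next result.

**Corollary 1.** *Let $b=h_2$, and let Assumptions 1 and 2 hold. Suppose that $h\to0$, $h\asymp\sqrt{h_1}\asymp h_2$ and $nh^4\to\infty$. Then (4.1) holds. If also $h^3n^{1/2}\to0$, then*
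$$
\sqrt{nh_1}\,(\hat\alpha_t-\alpha_t)\to_d\mathcal N(0,4\kappa_{20}\,\omega_t).
$$
*In particular, (4.2) holds when $h_1=(4\kappa_{20}/C_v)h^2$.*

## 5 Examples

Let $X$, $Z(1)$, $Z(0)$ and $\varepsilon$ be independent, with $X$ uniform on $[-1,1]$ and $\varepsilon$ standard normal. For $|\theta|<1$, let $Z(1)$ and $Z(0)$ have densities $(1+\theta z)/2$ and $(1-\theta z)/2$ on $[-1,1]$. Put $Y(t)=Z(t)^k+\varepsilon$, where $k\in\{1,2\}$. Then $f_1(x,z)=(1+\theta z)/4$ and, with $c=0$, $f_Z=1/2$.

We use the estimator of PN with $b=h_1=h^2$ and $h_2=h$. The kernel is $K=\frac12\mathbf 1_{[-1,1]}$, for which $\kappa_1=\kappa_{20}=1/4$ and $C_v=4$. Each example satisfies the assumptions of PN and Assumptions 1–3.

**Example 1 (Edge bias).** Take $\theta=0$, $k=2$ and $h=n^{-1/6}$, the order that PN recommend. Then $d_1(z)=z^2-1/3$ and $\lambda_1=2/3$. Theorem 1 gives
$$
n^{1/6}(\hat\alpha_1-\alpha_1)\to_p-1/6,
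$$
whereas (4.1) claims an error of $O_p(n^{-1/3})$. The kernel lemma of PN takes the bias of $\hat f_Z$ to be $O(h_2^2)$ throughout $\mathcal Z$, which fails near $\partial\mathcal Z$.

**Example 2 (Inversion bias).** Take $\theta=1/2$, $k=1$ and $h=n^{-1/5}$, so that $h^3n^{1/2}\to0$. Now $\lambda_1=0$, but
$$
\gamma_1=\int_{-1}^1\frac{4z}{2+z}\,dz=8(1-\log3).
$$
Theorem 1 gives
$$
n^{1/5}(\hat\alpha_1-\alpha_1)\to_p4(1-\log 3)<0 .
$$
Since $\sqrt{nh^2}=n^{3/10}$, both (4.1) and (4.2) fail. The proof in PN drops a remainder involving $n^{1/2}r^2$, which does not vanish.

**Example 3 (Variance).** Take $\theta=0$, $k=1$ and $h=n^{-1/5}$. The law of $(X,Z)$ is invariant under $Z\mapsto-Z$, and $d_1$ is odd. Hence the bias $B_{1,n}$, defined in (A.6), is exactly zero. Since $\omega_1=2/3$,
$$
\sqrt{nh^2}\,(\hat\alpha_1-\alpha_1)\to_d\mathcal N(0,2/3),
$$
whereas (4.2) claims variance $8/3$. PN give the two normal equations the covariance structure of ordinary local linear regression. The leading error instead shifts the whole reweighted regression curve by a constant, so the local linear factor $C_v$ does not enter.

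## 6 Discussion

Under the bandwidths of PN, the WLL estimator behaves like an average of $m_t(c,\cdot)$ with estimated weights. The regression step adds only an $O(h^2)$ bias and negligible noise. The limit law and both missing bias terms can be read off from that average. In practice, the numerator and denominator of the weights should share their covariate bandwidth. The identification results of PN for the sharp design are not affected by this correction.

## Appendix A: Proofs

We take $c=0$ and $t=1$; reflecting $X$ gives $t=0$. Throughout, $n$ is large, and $C$ denotes positive nonrandom constants that do not depend on $n$ or $z$. Functions of $z$ are considered on $\mathcal Z$, and integrals without limits are over $\mathcal Z$. Write
$$
f=f_1(0,\cdot),\qquad g=f_Z,\qquad d=d_1,\qquad \hat f=\hat f_1,\qquad \hat g=\hat f_Z,
$$
$$
\bar f=\mathbb E\hat f,\qquad \bar g=\mathbb E\hat g,\qquad g_n=f\bar g/\bar f,\qquad N=nh_1b .
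$$
Note that $nh^4/C\le N\le n$ and $nh_1\to\infty$.

Besides Lindeberg's central limit theorem, we use two standard inequalities (Boucheron, Lugosi and Massart, 2013, Chapters 2 and 3).

- *Bernstein.* Let $W$ be a sum of independent centered variables, each bounded by $M$ in absolute value. Then $\mathbb P(|W|>x)\le2\exp\{-x^2/(2\operatorname{Var}W+2Mx/3)\}$ for $x>0$.
- *Efron–Stein.* Let $Q,Q_1,\dots,Q_n$ be square-integrable functions of independent $O_1,\dots,O_n$, where $Q_j$ does not depend on $O_j$. Then $\operatorname{Var}Q\le\sum_j\mathbb E(Q-Q_j)^2$.

**Lemma 1.** *The functions $\bar f$, $\bar g$ and $g_n$ lie between $1/C$ and $C$. In the interior of $\mathcal Z$, $\bar f\to f$ and $g_n\to g$ locally uniformly. For every Lipschitz function $\phi$,*
$$
\int g_n\phi=\int g\phi-\kappa_1(h_2-b)\sum_{z\in\partial\mathcal Z}g(z)\phi(z)+O(h^2). \tag{A.1}
$$

*Proof.* For small $s$, the kernel mass that stays in $\mathcal Z$ is
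$$
e_s(z)=\int K_s(z-v)\,dv=1-\int_{\operatorname{dist}(z,\partial\mathcal Z)/s}^\infty K(u)\,du\in[1/2,1].
$$
By Taylor's formula and the symmetry of $K$, the differences $\bar g-e_{h_2}g$ and $\bar f-e_bf$ are $O(h)$ within distance $Ch$ of $\partial\mathcal Z$, and $O(h^2)$ elsewhere. This includes the error $O(h_1)=O(h^2)$ from the one-sided smoothing in $x$. Both $f$ and $g$ are bounded away from zero, the latter because $g(z)\ge\int_0^\delta f_1(x,z)\,dx$. The first two assertions follow, and so does
$$
\int|g_n-g\,e_{h_2}/e_b|=O(h^2).
$$
This proves (A.1) when $b=h_2$.

When $b=h_1$, we have $e_b=1$ outside a set of length $O(h^2)$. The function $1-e_{h_2}$ is supported within $Ch$ of the endpoints. Its integral near each endpoint is $h_2\int_0^\infty\!\int_y^\infty K(u)\,du\,dy=\kappa_1h_2$. Since $g\phi$ is Lipschitz and $b=O(h^2)$, (A.1) follows. ∎

The relative error of $\hat f$ is a sum of independent terms:
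$$
\Delta=\frac{\hat f}{\bar f}-1=\sum_{j=1}^n\Big(\xi_j-\frac1n\Big),\qquad
\xi_j(z)=\frac{2T_jK_{h_1}(X_j)K_b(z-Z_j)}{n\bar f(z)} .
$$
The definition of $\xi_j$ and the lower bound on $\bar f$ give
$$
0\le\xi_j\le\frac CN,\qquad \mathbb E\xi_j=\frac1n,\qquad \int\xi_j\le\frac C{nh_1}. \tag{A.2}
$$
Hence, at each $z$,
$$
\mathbb E\xi_j^2\le\frac C{nN},\qquad \mathbb E\Delta^2\le\frac CN,\qquad
\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2+\frac C{N^3}\le\frac C{N^2}. \tag{A.3}
$$

Fix a smooth function $\chi:\mathbb R\to[1/3,3]$ that equals $1/(1+s)$ for $|s|\le1/2$ and is constant for $|s|\ge1$. The actual weight and a bounded substitute for it are
$$
\hat w=\hat g/\hat f,\qquad \tilde w=(\bar g/\bar f)\,\chi(\Delta).
$$
For every sample, $1/C\le\tilde w\le C$. For a possibly random function $w$, let $P(\psi w)$ denote the mean of $\psi(O)w(Z)$ over a new observation $O$, with $w$ held fixed.

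**Lemma 2.** *Let $\psi(O)=TK_h(X)(X/h)^kY^l$, where $k\in\{0,1,2\}$ and $l\in\{0,1\}$. With probability tending to one, every $\hat f(Z_i)$ is positive. Moreover,*
$$
\frac1n\sum_{i=1}^n\psi(O_i)\hat w(Z_i)=P(\psi\tilde w)+o_p\big((nh_1)^{-1/2}\big).
$$

*Proof.* We have $\mathbb E|\psi|\le C$ and $\mathbb E\psi^2\le C/h$. We show that the error is $O_p((nh)^{-1/2}+h/N)$. This suffices, because $h_1/h\to0$ and $\sqrt{nh_1}\,h/N\le CN^{-1/2}$.

*Replacing $\hat w$ by $\tilde w$.* Given $O_i$, the variable $\Delta(Z_i)$ is $O(1/N)$ plus a sum of independent centered terms. These terms are bounded by $C/N$ and have total variance at most $C/N$. Bernstein's inequality and Assumption 3 give
$$
\mathbb P\Big(\max_i|\Delta(Z_i)|>\tfrac12\Big)\le2ne^{-N/C}\to0 .
$$
Outside this event, $\hat f(Z_i)>0$ and $|\hat w-\tilde w|(Z_i)\le C|\hat g-\bar g|(Z_i)$ for all $i$. Given $O_i$, the variable $(\hat g-\bar g)(Z_i)$ has mean and variance $O(1/(nh))$. The replacement therefore costs $O_p((nh)^{-1/2})$.

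*Deleting one observation.* Put
$$
w_i=(\bar g/\bar f)\,\chi(\Delta-\xi_i),\qquad V_i=\psi(O_i)w_i(Z_i)-P(\psi w_i).
$$
The function $w_i$ does not depend on $O_i$, and $|\tilde w-w_i|\le C\xi_i$. Since $\xi_i$ vanishes unless $0<X_i\le Ch_1$, (A.2) gives
$$
\mathbb E\big|\psi(O_i)\tilde w(Z_i)-P(\psi\tilde w)-V_i\big|
\le\frac CN\,\mathbb E\{|\psi|\mathbf 1(0<X\le Ch_1)\}+\frac Cn\le\frac{Ch}N+\frac Cn .
$$

*Bounding the average of the $V_i$.* For $j\ne i$, define $V_{ij}$ as $V_i$ with $\Delta-\xi_i-\xi_j$ in place of $\Delta-\xi_i$. Both $V_i$ and $V_{ij}$ have mean zero given all observations other than $O_i$, and $V_{ij}$ does not depend on $O_j$. Thus $V_iV_{ji}$, $V_{ij}V_j$ and $V_{ij}V_{ji}$ all have mean zero. By the Cauchy–Schwarz inequality, symmetry and (A.3),
$$
\mathbb EV_iV_j=\mathbb E(V_i-V_{ij})(V_j-V_{ji})\le\mathbb E(V_i-V_{ij})^2
\le C\,\mathbb E\{\psi(O_i)^2\xi_j(Z_i)^2\}\le\frac C{hnN}.
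$$
Since also $\mathbb EV_i^2\le C/h$, we obtain $\mathbb E(n^{-1}\sum_iV_i)^2\le C/(nh)$. ∎

### A.1 Proof of Theorem 1

For $\phi\in\{1,d\}$, put
$$
J(\phi)=\int\tilde wf\phi=\int g_n\phi\,\chi(\Delta).
$$

**Step 1: Reduction to a ratio.** Define the reweighted design density and regression curve by
$$
D(x)=\int\tilde w(z)f_1(x,z)\,dz,\qquad
\mu(x)=\frac1{D(x)}\int\tilde w(z)f_1(x,z)m_1(x,z)\,dz .
$$
For every sample, $1/C\le D\le C$ and $|\mu|+|\mu'|+|\mu''|\le C$ on $[0,\delta/2]$.

Let $p(u)=(1,u)^\top$. Write the normal equations of (3.1), divided by $n$, as $\hat S(\hat\alpha_1,h\hat\beta_1)^\top=\hat U$. By Lemma 2, $\hat S$ and $\hat U$ are within $o_p((nh_1)^{-1/2})$ of
$$
S=\int_0^\infty K(u)p(u)p(u)^\top D(hu)\,du,\qquad
U=\int_0^\infty K(u)p(u)\mu(hu)D(hu)\,du .
$$
The matrix $\int_0^\infty Kpp^\top du$ is positive definite, so $\|S^{-1}\|\le C$. In particular, $\hat S$ is invertible with probability tending to one. Taylor's formula for $\mu$ gives $U=S(\mu(0),h\mu'(0))^\top+O(h^2)$. Since $\mu(0)-\alpha_1=J(d)/J(1)$, we conclude that
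$$
\hat\alpha_1-\alpha_1=\frac{J(d)}{J(1)}+O(h^2)+o_p\big((nh_1)^{-1/2}\big). \tag{A.4}
$$

**Step 2: The fluctuation of $J$.** Write $\chi(s)=1-s+\rho(s)$. Then $|\rho'(s)|\le C|s|$ and $|\rho(s)-s^2|\le C|s|^3$ for all $s$. With
$$
\eta_j=\sqrt{nh_1}\int g_n\phi\,\xi_j,\qquad Q=\int g_n\phi\,\rho(\Delta),
$$
we have
$$
\sqrt{nh_1}\,\{J(\phi)-\mathbb EJ(\phi)\}=-\sum_j(\eta_j-\mathbb E\eta_j)+\sqrt{nh_1}\,(Q-\mathbb EQ).
$$

To bound the last term, let $Q_j$ be $Q$ with $\Delta_j=\Delta-\xi_j$ in place of $\Delta$. Then $|Q-Q_j|\le C\int(|\Delta_j|+N^{-1})\xi_j$. The function $\Delta_j$ is independent of $\xi_j$, and $\mathbb E\Delta_j^2\le C/N$. By the Cauchy–Schwarz inequality and (A.2),
$$
\mathbb E(Q-Q_j)^2\le\frac C{nh_1}\int\mathbb E(\Delta_j^2+N^{-2})\,\mathbb E\xi_j\le\frac C{n^2h_1N}.
$$
The Efron–Stein inequality gives $nh_1\operatorname{Var}Q\le C/N\to0$.

The $\eta_j$ are i.i.d. By (A.2), $|\eta_j|\le C(nh_1)^{-1/2}\to0$ and $n(\mathbb E\eta_j)^2=O(h_1)$. By Lemma 1, the functions $q_n(v)=\int K_b(z-v)(g_n\phi/\bar f)(z)\,dz$ are uniformly bounded and converge to $g\phi/f$ in the interior of $\mathcal Z$. Dominated convergence gives
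$$
n\,\mathbb E\eta_j^2=4\int_0^\infty\!\!\int K(u)^2q_n(v)^2f_1(h_1u,v)\,dv\,du\to4\kappa_{20}\int\frac{g^2\phi^2}f .
$$
Lindeberg's theorem now yields
$$
\sqrt{nh_1}\,\{J(\phi)-\mathbb EJ(\phi)\}\to_d\mathcal N\Big(0,\ 4\kappa_{20}\int\frac{g^2\phi^2}f\Big). \tag{A.5}
$$
If the limiting variance is zero, (A.5) follows from Chebyshev's inequality.

**Step 3: The mean of $J$.** We have $\mathbb E\Delta=0$ and, by (A.3), $\mathbb E|\Delta|^3\le CN^{-3/2}$. Hence $\mathbb E\chi(\Delta)=1+\mathbb E\Delta^2+O(N^{-3/2})$ uniformly in $z$. The function $N\mathbb E\Delta^2$ is bounded, and at each interior point
$$
N\,\mathbb E\Delta(z)^2=\frac4{\bar f(z)^2}\int_0^\infty\!\!\int_{\mathbb R}K(u)^2K(v)^2f_1(h_1u,z+bv)\,dv\,du-\frac Nn\to\frac{8\kappa_{20}^2}{f(z)} .
$$
By dominated convergence,
$$
\mathbb EJ(\phi)=\int g_n\phi+\frac1N\Big\{8\kappa_{20}^2\int\frac{g\phi}f+o(1)\Big\}.
$$
Apply (A.1), using $\int g=1$ and $\int gd=0$. It shows that $\mathbb EJ(1)=1+O(h+1/N)$ and that $\mathbb EJ(d)$ has the expansion on the right of (4.3). Define
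$$
B_{1,n}=\mathbb EJ(d)/\mathbb EJ(1). \tag{A.6}
$$
This differs from $\mathbb EJ(d)$ by $O((h+1/N)^2)=O(h^2)+o(1/N)$, so it satisfies (4.3).

Finally,
$$
\frac{J(d)}{J(1)}-B_{1,n}=\frac{\{J(d)-\mathbb EJ(d)\}-B_{1,n}\{J(1)-\mathbb EJ(1)\}}{J(1)} .
$$
Here $B_{1,n}\to0$ and $J(1)\to_p1$. By (A.5), this expression multiplied by $\sqrt{nh_1}$ converges in law to $\mathcal N(0,4\kappa_{20}\omega_1)$. Together with (A.4), this gives (4.4). It also gives (4.5), because $\sqrt{nh_1}\,h^2\asymp n^{1/2}h^3$. ∎

### A.2 Proof of Corollary 1

Here $N\asymp nh^3=n^{1/4}(nh^4)^{3/4}$, so Assumption 3 holds. The first term of (4.3) vanishes, and
$$
1/N\asymp(nh^2)^{-1/2}(nh^4)^{-1/2}=o\big((nh^2)^{-1/2}\big).
$$
Thus $B_{t,n}=O(h^2)+o((nh^2)^{-1/2})$, and it can be dropped from (4.4) and (4.5). The last assertion follows on multiplying by $\sqrt{h^2/h_1}=\sqrt{C_v/(4\kappa_{20})}$. ∎
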